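\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\given}{\,\vert\,}

\title{GFCM inside PC: A Short Proof of $\Phi$-CPDAG Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Generalised Feature Covariance Measure (GFCM) is a conditional independence test built from mean, scale, and quantile residuals. Its authors' main theorem says that, under $\Phi$-faithfulness, the PC algorithm with GFCM consistently recovers the CPDAG. Their argument first calibrates the test, through Neyman orthogonality, a density expansion, limit theorems, and the level of the Cauchy combination. We show that calibration is unnecessary, because boundedness in probability of the null statistics is enough. We give (i) a proof of the theorem, for mixed-type data and any choice of feature products, from one second-moment estimate; and (ii) explicit conditions for the theorem's power hypothesis, obtained from the same estimate. The only graph-theoretic result we import is that Meek's orientation rules produce the CPDAG.
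\end{abstract}

\section{Introduction}

The PC algorithm \citep{sgs} builds a causal graph from the answers of a conditional independence (CI) test. A test that looks only at residual covariance loses the edges that act through spread or tail shape. \citet{amk} designed GFCM to keep such edges. Their main theorem (Theorem~1 in the August 2026 version, whose numbering we use) states that PC with GFCM, run at levels $\alpha_n\to0$ at which the test retains its power, recovers the Markov equivalence class of the graph.

Their proof is a union bound whose statistical content lies in a separate level theorem. That theorem rests on three lemmas, a feature-by-feature check of Neyman orthogonality, and the validity of the Cauchy combination under dependence. We know of no other proof.

At a vanishing level, however, the critical values diverge, so the shape of the null distribution is irrelevant. We need only an $O_P(1)$ bound, and two observations provide it. Under the null, two cross-fitted features are themselves conditionally independent, so the bias of their product is exactly the product of their biases. And the Cauchy $p$-value is never smaller than the least of its inputs.

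\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{The proof.} Parts (a) and (b) of Theorem~\ref{thm:main} are the theorem of \citet{amk}, under weaker regularity conditions. The proof uses no derivative, no central limit theorem, and no tail approximation for the Cauchy statistic (Table~\ref{tab:compare}).
\item \textbf{The power hypothesis.} The theorem requires the test to be consistent at the levels $\alpha_n$, which is not automatic. Part (c) proves it when $\log(1/\alpha_n)=o(n)$ and no variable is determined by the others. This addition uses the ordinary central limit theorem once.
\end{enumerate}

Section~\ref{sec:prelim} recalls PC, and Section~\ref{sec:method} defines the test. Section~\ref{sec:theory} states the results and proves the theorem. Sections~\ref{sec:related} and~\ref{sec:discussion} cover earlier work and scope. The statistical estimates are proved in the appendix; parts (a) and (b) need only Appendix~\ref{app:validity}.

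\section{Preliminaries}
\label{sec:prelim}

\paragraph{Graphs and $d$-separation.} Let $G$ be a directed acyclic graph (DAG) on a fixed finite set of variables with joint law $P$. A \emph{query} $(X,Y,Z)$ consists of two distinct variables and a set of other variables. A path is blocked by $Z$ if it has a non-collider in $Z$, or a collider that is outside $Z$ and has no descendant in $Z$. The query is $d$-separated if every path between $X$ and $Y$ is blocked. The law $P$ is global Markov to $G$ if $d$-separation implies conditional independence. The completed partially directed acyclic graph $\mathrm{CPDAG}(G)$ has the skeleton of $G$, with an edge directed when all DAGs having the same $d$-separations agree on its direction.

\paragraph{The PC algorithm.} Start from the complete graph. For $\ell=0,1,\dots$ and each ordered adjacent pair $(X,Y)$, query the $\ell$-subsets of the other current neighbours of $X$. At the first answer ``independent'', delete the edge and record the set. Next, orient $X-W-Y$ as a $v$-structure $X\to W\leftarrow Y$ whenever $X,Y$ are non-adjacent and their recorded set omits $W$. Finally, repeatedly orient $X-Y$ as $X\to Y$ if (R1) $W\to X$ with $W,Y$ non-adjacent, (R2) $X\to W\to Y$, or (R3) $X-W\to Y$ and $X-W'\to Y$ with $W,W'$ distinct and non-adjacent.

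We use the classical fact that these rules, applied to the skeleton of a DAG $G$ with exactly its $v$-structures oriented, produce $\mathrm{CPDAG}(G)$ \citep[Theorems 1--3, the first due to Verma and Pearl]{meek}. The original proof relies on this fact too, as part of the correctness of PC.

\section{Methods}
\label{sec:method}

\subsection{The test}

Fix a query and $n$ i.i.d.\ observations. The features of a continuous $A\in\{X,Y\}$ are
\[
e_A=A-m_A(Z),\qquad c_A=|e_A|-s_A(Z),\qquad r_\tau(A)=\tau-\mathbf 1\{A\le Q_{A,\tau}(Z)\}.
\]
Here $m_A=\E[A\given Z]$, $s_A=\E[|e_A|\given Z]$, and $Q_{A,\tau}$ is the conditional $\tau$-quantile, with $\tau$ in a finite subset of $(0,1)$. A categorical $A$, with $J\ge2$ levels of positive probability, has the features $e_{A,j}=\mathbf 1\{A=j\}-\Pr(A=j\given Z)$ for $j<J$. We call $e_A$ and $e_{A,j}$ \emph{mean residuals}. Every feature has mean zero given $Z$. A hat indicates that the nuisance functions have been replaced by fits.

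A \emph{block} $\psi\in\mathbb R^k$ is a vector of products $fg$, with $f$ a feature of $X$ and $g$ a feature of $Y$. For continuous variables the default blocks are
\[
(e_Xe_Y,\ c_Xe_Y,\ e_Xc_Y),\qquad (e_X\,r_\tau(Y))_\tau,\qquad (r_\tau(X)\,e_Y)_\tau .
\]
If one variable, say $X$, is categorical, there is a default block $(e_{X,j}\,g)_{j<J}$ for each feature $g$ of $Y$. For each block put $\beta=\E\psi$, $R=\E[\psi\psi^\top]$, and
\[
T=n^{-1/2}\sum_i\hat\psi_i,\qquad \widehat R=n^{-1}\sum_i\hat\psi_i\hat\psi_i^\top,\qquad S=T^\top\widehat R^{+}T,
\]
where $+$ denotes the pseudoinverse. The $p$-value of the block is the upper $\chi^2_k$ tail at $S$. The Cauchy rule \citep{liuxie} merges the block $p$-values $p_1,\dots,p_B$ into the number $p$ given by
\begin{equation}\label{eq:cauchy}
\cot(\pi p)=\frac1B\sum_{b=1}^B\cot(\pi p_b),
\end{equation}
with $\cot\pi=-\infty$. GFCM rejects at level $\alpha$ when $p\le\alpha$. Appendix~\ref{app:variants} covers the two optional variants, sign-flip calibration and the squared scale feature.

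\subsection{Assumptions}

Throughout, $C$ denotes a constant that may change from line to line.
\begin{itemize}
\item[(A1)] The sample is split in advance into a fixed number of folds. On each fold, the fits for $A$ depend only on the values of $Z$ and on the values of $A$ outside that fold.
\item[(A2)] Let $\rho_i$ be the sum of the absolute errors of all fitted nuisance functions at observation $i$. Then $\sum_i\rho_i^2=o_P(\sqrt n)$.
\item[(A3)] Each continuous $A\in\{X,Y\}$ satisfies $\E[e_A^4\given Z]\le C$ and has a conditional density given $Z$ that is at most $C$ within distance $1/C$ of each $Q_{A,\tau}(Z)$.
\item[(A4)] If $X\indep Y\given Z$, then $R$ is positive definite for each block.
\end{itemize}

\paragraph{Relation to the original conditions.} These follow from conditions (A1)--(A4) of \citet{amk}. Their $o_P(n^{-1/4})$ rate in $L_2$ gives (A2) by Markov's inequality, conditionally on the training folds. Their quantile fit $\hat m+\hat s\hat q_\tau$ inherits this rate because $s$ is bounded. (That its target is the true conditional quantile is used in their proof, and is made explicit in a later revision.) Their (A4) permits a quantile block to be singular, but this cannot occur under the null: there $R=\E[e^2]\,(\tau\wedge\tau'-\tau\tau')_{\tau,\tau'}$, a positive multiple of a Brownian bridge covariance. We do not need their Lipschitz condition on the density.

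\section{Theoretical properties}
\label{sec:theory}

\subsection{Validity}

PC needs only the following form of validity, proved in Appendix~\ref{app:validity}.

\begin{proposition}[No false rejections]\label{prop:null}
Assume (A1)--(A4) and $X\indep Y\given Z$. For any choice of blocks and any $\alpha_n\to0$, we have $\Pr(p\le\alpha_n)\to0$.
\end{proposition}

\subsection{Detection class}

Write $X\indep_\Phi Y\given Z$ if $\beta=0$ in every block. When this fails, one block has an exponentially small $p$-value. Another block could still cancel it in \eqref{eq:cauchy} by having a $p$-value very close to one. A non-degeneracy condition excludes this:
\begin{itemize}
\item[(ND)] Almost surely, neither the law of $X$ given $(Y,Z)$ nor the law of $Y$ given $(X,Z)$ is a point mass.
\end{itemize}
It holds, for example, whenever the variables have a positive joint density with respect to a product of Lebesgue and counting measures.

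\begin{proposition}[Detection]\label{prop:power}
Assume (A1)--(A3) and (ND), and use the default blocks. If $X\indep_\Phi Y\given Z$ fails and $\alpha_n\in(0,1)$ satisfies $\log(1/\alpha_n)=o(n)$, then $\Pr(p\le\alpha_n)\to1$.
\end{proposition}

The proof is in Appendix~\ref{app:detection}, with examples showing that neither (ND) nor the condition on $\alpha_n$ can be omitted.

\subsection{$\Phi$-faithfulness}

\begin{definition}[\citealp{amk}]
$P$ is $\Phi$-faithful to $G$ if the queries with $X\indep_\Phi Y\given Z$ are exactly the $d$-separated ones.
\end{definition}

\begin{theorem}[$\Phi$-CPDAG consistency]\label{thm:main}
Suppose that $P$ is global Markov and $\Phi$-faithful to $G$.
\begin{enumerate}
\item[(a)] With the oracle $\indep_\Phi$, PC outputs $\mathrm{CPDAG}(G)$.
\item[(b)] Let (A1)--(A4) hold at every query, and let $\alpha_n\to0$. Suppose GFCM at level $\alpha_n$ is consistent, meaning that it rejects with probability tending to one wherever $\indep_\Phi$ fails. Then PC with GFCM outputs $\mathrm{CPDAG}(G)$ with probability tending to one.
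\item[(c)] For the default blocks, the consistency hypothesis in (b) is satisfied whenever $\log(1/\alpha_n)=o(n)$ and (ND) holds at every query.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The oracle reports exactly the $d$-separations. A single edge cannot be blocked, so PC deletes no edge of $G$.

Let $X,Y$ be non-adjacent, labelled so that $Y$ is not a descendant of $X$. The parents of $X$ block every path from $X$ to $Y$. Indeed, a path whose first edge points into $X$ has a parent as a non-collider. Any other path has a first collider, which is a descendant of $X$ and so is neither a parent of $X$ nor an ancestor of one. The parents always remain neighbours of $X$, so PC deletes $X-Y$ at the latest when it queries them. The skeleton is therefore correct.

If $X-W-Y$ with $X,Y$ non-adjacent, the recorded set blocks this path, so it omits $W$ exactly when $W$ is a collider on it. The $v$-structures are therefore correct, and Meek's rules give $\mathrm{CPDAG}(G)$.

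(b) At a $d$-separated query, the Markov property and Proposition~\ref{prop:null} show that GFCM accepts with probability tending to one. At any other query $\indep_\Phi$ fails, so GFCM rejects with probability tending to one. There are finitely many possible queries. Hence, with probability tending to one, GFCM agrees with the oracle on all of them, and (a) applies.

(c) This is Proposition~\ref{prop:power}.
\end{proof}

\section{Related Work}
\label{sec:related}

The test, $\Phi$-faithfulness, and the statements in Theorem~\ref{thm:main}(a,b) are due to \citet{amk}. The graph argument in (a) is the standard one \citep{sgs}. The union bound in (b) is shared with the original proof and is also standard \citep{kb,rl}.

Bounding the bias by a product of regression errors is the idea behind the Generalised Covariance Measure of \citet{sp}, who also condition on the $(Y,Z)$ sample. Doubly robust CI tests with general transformations use the same principle \citep{shi,zhang}, and conditioning fold by fold is standard in double machine learning \citep{dml}. Our Lemma~\ref{lem:product} is a version of these arguments that treats all the features at once. What we add is the observation that it suffices for the theorem, and its second use under the alternative. The symmetrisation step in that second use is a classical device for concentration functions.

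The Cauchy rule is treated as a generalised mean by \citet{chen}, and its miscalibration at fixed levels is studied by \citet{ota}. \citet{fang} discuss the power it loses to $p$-values near one. The original detection argument does not address this loss. The later revision of \citet{amk} assumes that orthogonality also holds at the alternative, which Proposition~\ref{prop:power} does not require.

\section{Discussion}
\label{sec:discussion}

Recovering the graph requires much less than calibrating the test. Table~\ref{tab:compare} shows what this saves.

\begin{table}[ht]\centering\small
\begin{tabular}{lll}
\toprule
Step & Original argument & This paper\\
\midrule
Nuisance bias & Pathwise derivatives for each type of product & One exact factorisation\\
Quantile indicator & Expansion with a Lipschitz density & Probability of an interval\\
Null statistic & Central limit theorem and sign-flip lemma & Chebyshev's inequality\\
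Combination & Level of the Cauchy rule under dependence & $p\ge\min_b p_b$\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs of Theorem~\ref{thm:main}(b).}
\label{tab:compare}
\end{table}

\paragraph{Limitations.}
\begin{itemize}
\item As in the original theorem, $P$ and $G$ are fixed, and the nuisance rate is an assumption.
\item The original level theorem also asserts that the Cauchy rule has asymptotic level $\alpha$ at fixed $\alpha$. The revision treats this as an approximation, and we neither use nor claim it. The blockwise calibration statements are recovered in Appendix~\ref{app:variants}.
\item Our example for (ND) uses specially chosen fits. We do not know whether (ND) can be removed from part (c) for the particular ridge fits of the GFCM implementation.
\end{itemize}

\appendix
\section*{Appendix}
\section{Validity}
\label{app:validity}

Let $\mathcal G_i$ be generated by all values of $Z$ and by the observations outside the fold of $i$, and write $\E_i=\E[\,\cdot\given\mathcal G_i]$. This $\sigma$-field is common to the whole fold and, by (A1), determines the fits used on it. Given $\mathcal G_i$, the pairs $(X_j,Y_j)$ in that fold are independent with laws $P(\cdot\given Z_j)$.

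Say that $\hat f$ \emph{tracks} $f=f(X,Y,Z)$ if $\hat f_i$ is determined by $(X_i,Y_i)$ and $\mathcal G_i$, and
\[
\E_i f_i^4\le C,\qquad |\E_i\hat f_i|\le C\rho_i,\qquad \E_i(\hat f_i-f_i)^4\le C(\rho_i+\rho_i^4).
\]
Every fitted feature tracks the true one. For a mean or scale residual, $|\hat f_i-f_i|\le\rho_i$. For a quantile residual, $|\hat f_i-f_i|$ is the indicator that $A_i$ lies between the true and fitted quantiles. This event has conditional probability at most $C\rho_i$, by (A3) if $\rho_i\le1/C$ and trivially otherwise. Since $\E_if_i=0$, the last two bounds follow in both cases. The first follows from (A3).

\begin{lemma}[Products]\label{lem:product}
Assume (A1) and (A2). Let $\hat f,\hat g$ track $f,g$, and put $\xi_i=\hat f_i\hat g_i-f_ig_i$.
\begin{enumerate}
\item[(i)] We have $\sum_i\xi_i^2=o_P(n)$.
\item[(ii)] If $\E_i[f_ig_i]=0$ and $\E_i[\hat f_i\hat g_i]=\E_i\hat f_i\,\E_i\hat g_i$ for all $i$, then $\sum_i\xi_i=o_P(\sqrt n)$.
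\end{enumerate}
\end{lemma}

\begin{proof}
Apply Cauchy--Schwarz to each term of $\xi_i=(\hat f_i-f_i)\hat g_i+f_i(\hat g_i-g_i)$ to get
\begin{equation}\label{eq:second}
\E_i\xi_i^2\le C(\rho_i+\rho_i^4)^{1/2}(1+\rho_i^4)^{1/2}\le C(\rho_i^{1/2}+\rho_i^4).
\end{equation}
By H\"older's inequality and (A2),
\[
\sum_i\E_i\xi_i^2\le Cn^{3/4}\Big(\sum_i\rho_i^2\Big)^{1/4}+C\Big(\sum_i\rho_i^2\Big)^2=o_P(n).
\]
Markov's inequality, applied conditionally to each fold, gives (i). Within a fold the $\xi_i$ are conditionally independent, so Chebyshev's inequality likewise gives $\sum_i(\xi_i-\E_i\xi_i)=o_P(\sqrt n)$. In case (ii), $|\E_i\xi_i|=|\E_i\hat f_i|\,|\E_i\hat g_i|\le C\rho_i^2$, and these terms sum to $o_P(\sqrt n)$.
\end{proof}

Under (A1)--(A3), $R$ is finite. Part (i), Cauchy--Schwarz, and the law of large numbers therefore give, for every block of every query,
\begin{equation}\label{eq:lln}
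T/\sqrt n\to_P\beta,\qquad \widehat R\to_PR.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:null}]
Under the null, $X_i$ and $Y_i$ are independent given $\mathcal G_i$, so Lemma~\ref{lem:product}(ii) applies to every product. Thus
\begin{equation}\label{eq:null}
T=n^{-1/2}\sum_i\psi_i+o_P(1).
\end{equation}
The leading term has mean zero and covariance $R$, so $T=O_P(1)$. By \eqref{eq:lln} and (A4), $S=O_P(1)$. The critical value at level $\alpha_n$ diverges, so $\Pr(p_b\le\alpha_n)\to0$ for each block. Finally, the cotangent is decreasing on $(0,\pi]$, so \eqref{eq:cauchy} gives $p\ge\min_bp_b$.
\end{proof}

\section{Detection class}
\label{app:detection}

Since $T$ lies in the range of $\widehat R$, every block satisfies
\begin{equation}\label{eq:lower}
\|T\|^2\le S\,\tr\widehat R .
\end{equation}

\begin{lemma}[No cancellation]\label{lem:small}
Under (A1)--(A3) and (ND), every default block has $1/S=O_P(1)$.
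\end{lemma}

\begin{proof}
After exchanging $X$ and $Y$ if necessary, the block contains $fg$ for one feature $g$ of $Y$ and all mean residuals $f$ of $X$. The feature $g$ is not almost surely zero, by (A3) if $Y$ is continuous and by (ND) if it is categorical. Also $\sum_f\Var(f\given Y,Z)>0$ almost surely, by (ND). We can therefore choose $f$ so that
\[
h=\E[f\given Y,Z],\qquad u=f-h\qquad\text{satisfy}\qquad\sigma^2:=\E[u^2g^2]>0.
\]

Put $\hat u_i=\hat f_i-h_i$. Because $f$ is a mean residual, $\hat u_i-u_i=\hat f_i-f_i$ is $\mathcal G_i$-measurable and at most $\rho_i$ in absolute value. Moreover $\E[u_i\given Y_i,\mathcal G_i]=0$ and $\E_iu_i^4\le16\,\E_if_i^4$. Hence $\hat u$ tracks $u$, and the pair $u,g$ satisfies the hypotheses of Lemma~\ref{lem:product}(ii), whether or not the null holds. The coordinate of $T$ belonging to $fg$ is thus
\[
L+M+o_P(1),\qquad L=n^{-1/2}\sum_iu_ig_i,\qquad M=n^{-1/2}\sum_ih_i\hat g_i .
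\]

By (A1), $M$ depends only on the $(Y,Z)$ sample. Given that sample, redraw the $X_i$ independently from their conditional laws, and let $L'$ be the resulting copy of $L$. Jensen's inequality gives
\[
\Pr(|L+M|\le\epsilon)^2\le\Pr(|L+M|\le\epsilon,\ |L'+M|\le\epsilon)\le\Pr(|L-L'|\le2\epsilon).
\]
By the central limit theorem for i.i.d.\ summands, $L-L'\to_d\mathcal N(0,2\sigma^2)$. So the right side vanishes as $n\to\infty$ and then $\epsilon\to0$. Therefore $1/\|T\|=O_P(1)$, and \eqref{eq:lln} and \eqref{eq:lower} finish the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:power}]
Take a block $b$ with $\beta\ne0$, and let $\kappa=\|\beta\|^2/(2\tr R)$. By \eqref{eq:lln} and \eqref{eq:lower}, $S\ge\kappa n$ with probability tending to one. On that event, since $\E\exp(\chi^2_k/4)=2^{k/2}$,
\begin{equation}\label{eq:tail}
p_b\le2^{k/2}e^{-\kappa n/4}=o(\alpha_n).
\end{equation}
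Thus $\alpha_n\cot(\pi p_b)\to_P\infty$. By Lemma~\ref{lem:small}, the other terms of \eqref{eq:cauchy} are bounded below in probability, so $\alpha_n\cot(\pi p)\to_P\infty$. Since $\alpha_n\cot(\pi\alpha_n)\le1/\pi$, we have $p<\alpha_n$ with probability tending to one.
\end{proof}

If Bonferroni's rule replaces the Cauchy rule, \eqref{eq:tail} alone gives consistency, for arbitrary blocks and without (ND).

\paragraph{Remark (the level cannot fall arbitrarily fast).} The statistic $S$ is the squared length of the projection of the all-ones vector onto the column space of the $n\times k$ score matrix. So $S\le n$, and $p\ge\Pr(\chi^2_1>n)>e^{-n}$ for large $n$. At $\alpha_n=e^{-n}$, PC eventually returns the empty graph for every sample. The consistency clause of the original theorem must therefore be read as a hypothesis, as in Theorem~\ref{thm:main}(b).

\paragraph{Remark (cancellation can occur without (ND)).} Let $X$ be uniform on $[-2,-1]\cup[1,2]$, let $Y=\mathbf 1\{X>0\}$, and let $Z$ be empty. Then $e_Y=\tfrac12\operatorname{sign}X$ and $\E[e_Xe_Y]=\tfrac34$. Use two equal folds and the true value of every nuisance except $m_X$. Let $\hat m_X$ be the average over the other fold of $D=X-\tfrac32\operatorname{sign}X$. Since $\E D=0$ and $|D|\le\tfrac12$, assumptions (A1)--(A4) hold and $\hat c_X\hat e_Y=\tfrac12(D-\hat m_X)$. These scores sum to exactly zero over the two folds. That block has $p_b=1$, so $p=1$ and the test never rejects.

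\section{Calibration and variants}
\label{app:variants}

\paragraph{Fixed levels.} Under the null, \eqref{eq:lln}, \eqref{eq:null}, and the central limit theorem give $T\to_d\mathcal N(0,R)$ and $S\to_d\chi^2_k$. Each block thus has asymptotic level $\alpha$. Bonferroni's rule has asymptotic level at most $\alpha$, and the Cauchy rule at most $B\alpha$.

\paragraph{Sign flips.} Let $T^\circ=n^{-1/2}\sum_i\varepsilon_i\hat\psi_i$, with independent uniform signs $\varepsilon_i$, and let $S^\circ=T^{\circ\top}\widehat R^+T^\circ$. Lemma~\ref{lem:product}(i) and $\E\|\psi\|^2<\infty$ give $\max_i\|\hat\psi_i\|=o_P(\sqrt n)$. By \eqref{eq:lln}, the characteristic function of $T^\circ$ given the data then satisfies
\[
\prod_i\cos(t^\top\hat\psi_i/\sqrt n)\to_P\exp(-t^\top Rt/2).
\]
When $R$ is positive definite, the conditional distribution function of $S^\circ$ therefore converges uniformly, in probability, to that of $\chi^2_k$. So the sign-flip $p$-value $\Pr(S^\circ\ge S\given\text{data})$ is $p_b+o_P(1)$. Under the null it stays away from zero in probability, and Proposition~\ref{prop:null} and Theorem~\ref{thm:main}(b) carry over.

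Part (c) carries over when all blocks have positive definite $R$. The $p$-values then stay away from one in probability by Lemma~\ref{lem:small}. Also, $S^\circ$ is a sum of at most $k$ terms $(v^\top\varepsilon)^2$ with $\|v\|=1$, so Hoeffding's inequality replaces the bound in \eqref{eq:tail} by $2k\,e^{-\kappa n/(2k)}$.

\paragraph{Squared scale.} Let $c=e^2-v(Z)$, with $v=\E[e^2\given Z]$, and put $\delta=\hat m-m$. Then
\[
\hat c-c=-2e\delta+\delta^2-(\hat v-v).
\]
Include $\delta(Z_i)^2$ in $\rho_i$. This preserves (A2), because the original rate condition is uniform in $z$, so that $\max_i|\delta(Z_i)|\le1$ with probability tending to one. The last two tracking bounds hold, and the first weakens to $\E_ic_i^2\le C$.

This is enough for \eqref{eq:second}. Under the null, the conditional second moment of each of the two terms of $\xi_i$ factorises, so fourth moments are not needed. In a default block, and in Lemma~\ref{lem:small}, take $f=c$ in Lemma~\ref{lem:product}; its partner satisfies $|\hat g_i-g_i|\le\rho_i$, so again only $\E_ic_i^2$ enters. Finiteness of $R$ is automatic under the null, and otherwise is part of the original (A4). All the proofs then apply unchanged.

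\end{document}
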